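# SHORT PROOFS FOR NASH EQUILIBRIUM ELLIPTIC CONTROL PROBLEMS AND THEIR SEMISMOOTH NEWTON SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short proofs are given for the results of Borzì and Kanzow on a two-player linear elliptic tracking game. For positive control weights and control operators that are bounded below, the unique Nash equilibrium is obtained by one Hilbert space projection. For the discrete game, one sum-of-squares identity yields both theorems behind the convergence of the semismooth Newton method. First, every stationary point of the Fischer–Burmeister merit function is a solution. Second, for positive weights, injective control matrices and strictly ordered bounds, all generalized Jacobians at a solution are nonsingular. Under these assumptions, the iterates converge quadratically whenever they have an accumulation point. The second-order error estimate is also reproved, for unconstrained controls, smooth solutions and a consistent discretization.

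**Key Words:** Nash equilibrium, elliptic optimal control, projection theorem, Fischer–Burmeister function, semismooth Newton method.

**Mathematics Subject Classification:** 49J20, 49M15, 65N06, 90C33, 91A10.

## 1 Introduction

When several agents steer one physical system towards different targets, it is natural to look for controls that no agent wishes to change alone. For systems described by linear partial differential equations, such Nash equilibria were studied by Ramos, Glowinski and Periaux [15]. Borzì and Kanzow [1] treated an elliptic game with bounds on the controls. They proved existence and uniqueness of the equilibrium, a discretization error estimate, and convergence of a semismooth Newton method.

Most of the work in [1] goes into the last result. It rests on a stationary point theorem and a nonsingularity theorem, Theorems 6.2 and 7.4 there (we use the numbering of the preprint). The first is proved by block elimination under an auxiliary definiteness condition, which is then removed by a perturbation device from [6]. The second needs another elimination, a partition of each player's indices into five classes, and estimates for the resulting blocks. One may instead appeal to the general theory of Fischer–Burmeister systems [5, 7, 12]. That route relies on regularity theorems for Karush–Kuhn–Tucker (KKT) points, with their second-order conditions and active sets, and on a separate theorem for stationary points.

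Our purpose is to obtain both theorems from one computation. Every left null vector of a generalized Jacobian satisfies an identity

$$\|Tv\|^2+\sum_i a_ib_it_i^2=0$$

with nonnegative terms, and each theorem follows from it in a few lines. No index partition, perturbation or regularity theory is needed. The sign argument behind the identity is classical for stationary points of monotone problems; see [5, 8]. What we add is that, applied to an arbitrary left null vector and combined with the pairing of lower and upper bounds, it also determines exactly which Jacobians are singular, provided the matrix $T$ is injective. This condition is weaker than the orthonormality assumption of [1].

Short proofs of existence and uniqueness are already known. One shows that the players' partial derivatives form a strongly monotone operator and applies the existence theorem for variational inequalities [10, Theorem 2.2 and Corollary 2.3]. Another reduces the game to a single convex control problem; see [9], [10, Section 2.1] and [14]. In the language of [11], the game has a potential. We borrow this idea and write the potential as a squared distance. The gain here is more modest: the projection theorem becomes the only tool, and derivatives, adjoint states, fixed points and weak compactness do not appear.

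We make explicit two conditions that [1] uses tacitly. The nonsingularity theorem needs each lower bound to be strictly below the upper bound, and is false otherwise. The error estimate needs the discrete control operators to be consistent with the continuous ones. As in [1], global convergence means that every accumulation point is a solution. The existence of an accumulation point is not asserted.

Section 2 describes the game, Section 3 proves that it has exactly one equilibrium, and Section 4 treats the discretization error. Section 5 recalls the Newton method. The identity and its two consequences are in Sections 6 and 7, and Section 8 concludes.

## 2 The Elliptic Control Game

Let $\Omega\subset\mathbb R^2$ be open, bounded and convex. We write $S$ for the solution operator of $-\Delta$ with homogeneous Dirichlet conditions, which is bounded and self-adjoint on $L^2(\Omega)$. Fix $f\in L^2(\Omega)$. Player $j\in\{1,2\}$ has a measurable set $\omega_j\subset\Omega$, a bounded linear operator $B_j:L^2(\omega_j)\to L^2(\Omega)$, a target $z_j\in L^2(\Omega)$, a weight $\nu_j>0$, and a nonempty closed convex set $U_j\subset L^2(\omega_j)$ of admissible controls. In [1], $U_j$ is given by pointwise bounds $l_j\le u_j\le r_j$.

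A pair $u=(u_1,u_2)\in U:=U_1\times U_2$ produces the state and the costs

$$y=S(B_1u_1+B_2u_2+f),\qquad \hat J_j(u)=\frac12\|y-z_j\|^2+\frac{\nu_j}{2}\|B_ju_j\|^2. \tag{1}$$

**Definition 2.1** *A pair $\bar u\in U$ is a Nash equilibrium if $\bar u_1$ minimizes $\hat J_1(\cdot,\bar u_2)$ on $U_1$ and $\bar u_2$ minimizes $\hat J_2(\bar u_1,\cdot)$ on $U_2$.*

## 3 Existence and Uniqueness by Projection

We use the projection theorem [2, Theorem 5.2]: a nonempty closed convex subset $C$ of a real Hilbert space contains exactly one point $\bar c$ nearest to a given point $g$, and $\bar c\in C$ is characterized by $(\bar c-g,c-\bar c)\ge0$ for all $c\in C$.

In the Hilbert space $L^2(\Omega)^3$, put

$$Tu:=\begin{pmatrix}S(B_1u_1+B_2u_2)\\ \sqrt{\nu_1}\,B_1u_1\\ \sqrt{\nu_2}\,B_2u_2\end{pmatrix},\qquad g:=\begin{pmatrix}-Sf\\ Sz_1/\sqrt{\nu_1}\\ Sz_2/\sqrt{\nu_2}\end{pmatrix}. \tag{2}$$

Both players then minimize the same distance.

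**Proposition 3.1** *The difference $\|Tu-g\|^2-2\hat J_j(u)$ does not depend on $u_j$.*

**Proof.** Expand the squares and use $S=S^*$. Up to terms without $u_j$, both $\|Tu-g\|^2$ and $2\hat J_j(u)$ equal $\|y\|^2+\nu_j\|B_ju_j\|^2-2(SB_ju_j,z_j)$. $\square$

**Theorem 3.2** *If $B_1^*B_1$ and $B_2^*B_2$ are coercive, then the game has exactly one Nash equilibrium.*

**Proof.** The bounded operator $T$ is bounded below. Hence it is injective and maps closed convex sets to closed convex sets. By Proposition 3.1, $\bar u\in U$ is an equilibrium if and only if $T\bar u$ is the point nearest to $g$ in both $T(U_1\times\{\bar u_2\})$ and $T(\{\bar u_1\}\times U_2)$. This means that

$$(T\bar u-g,\,T(u-\bar u))\ge0 \tag{3}$$

for all $u\in U$ that differ from $\bar u$ in at most one component. Since $u-\bar u=(u_1-\bar u_1,0)+(0,u_2-\bar u_2)$, it is equivalent to require (3) for all $u\in U$. That says that $T\bar u$ is the projection of $g$ onto $T(U)$, and exactly one $\bar u\in U$ has this property. $\square$

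This is [1, Theorem 3.2]. The condition on the supports of the controls used there, [1, (15)], is not needed.

## 4 Accuracy of the Finite Difference Scheme

In this section, the operators $B_j^*B_j$ are coercive and the controls are unconstrained, so (3) becomes $T^*(T\bar u-g)=0$. With $p_j:=S(z_j-y)$, this reads $\nu_jB_j^*B_j\bar u_j=B_j^*p_j$. Writing $Q_j$ for the orthogonal projector onto the range of $B_j$, we get

$$-\Delta y-\sum_j\nu_j^{-1}Q_jp_j=f,\qquad -\Delta p_j+y=z_j\quad(j=1,2). \tag{4}$$

Let $\Omega$ be a rectangle with side lengths $L_1,L_2$, fitted by a grid of mesh size $h$. Denote by $|\cdot|_0$ the discrete $L^2$ norm, by $A$ the five-point Dirichlet matrix for $-\Delta$, and by $Q_j^h$ the orthogonal projector onto the range of the discrete control matrix $B_j^h$. For discrete data $f^h,z_j^h$, the scheme is

$$Ay^h-\sum_j\nu_j^{-1}Q_j^hp_j^h=f^h,\qquad Ap_j^h+y^h=z_j^h\quad(j=1,2). \tag{5}$$

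The symmetric matrix $A$ has smallest eigenvalue $\sum_i4h^{-2}\sin^2(\pi h/(2L_i))\ge4/L_1^2$. Thus $\|A^{-1}\|\le c_*:=L_1^2/4$.

**Lemma 4.1** *For arbitrary data, (5) has a unique solution, and*

$$|y^h|_0+|p_1^h|_0+|p_2^h|_0\le C\big(|f^h|_0+|z_1^h|_0+|z_2^h|_0\big),$$

*where $C$ depends only on $c_*,\nu_1,\nu_2$.*

**Proof.** Any solution satisfies $p_j^h=A^{-1}(z_j^h-y^h)$, and therefore

$$Ay^h+\sum_j\nu_j^{-1}Q_j^hA^{-1}y^h=F:=f^h+\sum_j\nu_j^{-1}Q_j^hA^{-1}z_j^h.$$

Take the scalar product with $A^{-1}y^h$. The projector terms are nonnegative, so $|y^h|_0\le c_*|F|_0$. Together with $|p_j^h|_0\le c_*(|z_j^h|_0+|y^h|_0)$, this gives the estimate. The estimate shows that the square system (5) is nonsingular. $\square$

Let $R_h$ be a restriction operator to the grid, and let $\tau_0,\tau_1,\tau_2$ be the residuals of $(R_hy,R_hp_1,R_hp_2)$ in (5). For $y,p_1,p_2\in C^4(\bar\Omega)$, second-order consistency means that

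$$|\tau_0|_0+|\tau_1|_0+|\tau_2|_0\le ch^2M,\qquad M:=\|y\|_{C^4}+\|p_1\|_{C^4}+\|p_2\|_{C^4}, \tag{6}$$

with $c$ independent of $h$.

**Theorem 4.2** *If the solution of (4) belongs to $C^4(\bar\Omega)^3$ and (6) holds, then*

$$|y^h-R_hy|_0+|p_1^h-R_hp_1|_0+|p_2^h-R_hp_2|_0\le Cch^2M.$$

**Proof.** The errors solve (5) with data $-\tau_0,-\tau_1,-\tau_2$. Apply Lemma 4.1. $\square$

**Remark 4.3** Squaring gives the estimate of [1, Theorem 4.2]. Condition (6) enters the proof in [1] when the residuals are identified with the truncation errors of the Laplacian. Some such condition is needed to link $B_j^h$ to $B_j$. By Taylor's formula, (6) holds when $B_j$ and $B_j^h$ are extension by zero from $\omega_j$ and from its grid points, and all functions are restricted pointwise, using representatives for which (4) holds everywhere. Unlike the argument in [1], ours does not require $c_*$ to be small.

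## 5 The Newton Method

From now on the game is finite-dimensional and norms are Euclidean. In (1) and in the definition of $T$, we take $S=A^{-1}$ with $A\in\mathbb R^{n\times n}$ symmetric positive definite. The matrices $B_j\in\mathbb R^{n\times n_j}$ are arbitrary, and we allow $\nu_j\ge0$. The constraints are $l\le u\le r$, with given vectors $l\le r$ in $\mathbb R^m$, $m:=n_1+n_2$.

Collect the multipliers and slack variables in $\lambda,w\in\mathbb R^{2m}$, with the lower bounds first. For $i\in\{1,\dots,2m\}$, let $i'=i\pm m$ be the index of the opposite bound. Put

$$G:=\begin{pmatrix}I_m\\-I_m\end{pmatrix},\qquad \varphi(\xi,\zeta):=\sqrt{\xi^2+\zeta^2}-\xi-\zeta.$$

The Fischer–Burmeister function $\varphi$ from [7] vanishes exactly when $\xi,\zeta\ge0$ and $\xi\zeta=0$. For $x=(y,u,p_1,p_2,\lambda,w)$, define

$$H(x):=\begin{pmatrix}\big(\nu_jB_j^TB_ju_j-B_j^Tp_j\big)_{j=1,2}-G^T\lambda\\[2pt] Ay-B_1u_1-B_2u_2-f\\ Ap_1+y-z_1\\ Ap_2+y-z_2\\ w-Gu+\binom{l}{-r}\\[2pt] \big(\varphi(\lambda_i,w_i)\big)_{i=1}^{2m}\end{pmatrix},\qquad \Psi(x):=\frac12\|H(x)\|^2. \tag{7}$$

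Up to the order of equations and unknowns, this is the square system of [1, Section 5]. The equation $H(x)=0$ expresses the KKT conditions of both players. Their problems are convex, so the component $u$ of any zero is a Nash equilibrium.

Let $V$ belong to Clarke's generalized Jacobian $\partial H(x)$. By [3, Proposition 2.6.2], each row of $V$ is a generalized gradient of the corresponding component of $H$, and $\partial H$ is upper semicontinuous with nonempty compact values. The first five blocks of $H$ are affine. In the last block, row $i$ of $V$ vanishes except for entries

$$(a_i,b_i)\in\partial\varphi(\lambda_i,w_i)$$

in the columns of $\lambda_i$ and $w_i$. We need the following standard facts about these entries.

**Lemma 5.1** *For each $i$:*

(a) *$a_i\le0$, $b_i\le0$ and $\varphi(\lambda_i,w_i)=a_i\lambda_i+b_iw_i$.*

(b) *If $a_i=0$, then $b_i=-1$ and $w_i=0$.*

(c) *If $a_ib_i=0$, then $\varphi(\lambda_i,w_i)=0$.*

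**Proof.** The vector $e=(a_i+1,b_i+1)$ is a subgradient of the Euclidean norm at $(\lambda_i,w_i)$. Hence $\|e\|\le1$ and $(\lambda_i,w_i)=\|(\lambda_i,w_i)\|\,e$, which gives (a) and (b). These imply (c) if $a_i=0$, and the case $b_i=0$ is symmetric. $\square$

The function $\varphi$ is Lipschitz, smooth away from the origin, and zero at the origin. Consequently $\varphi^2$ and $\Psi$ are continuously differentiable, and

$$\nabla\Psi(x)=V^TH(x)\qquad\text{for every }V\in\partial H(x). \tag{8}$$

The method used in [1] comes from [4]. We state it with termination tolerance zero.

**Algorithm 5.2** Fix $x^0$, $\rho>0$, $\theta>2$, $\beta\in(0,1)$ and $\sigma\in(0,1/2)$. For $k=0,1,\dots$:

(S.1) Stop if $\nabla\Psi(x^k)=0$.

(S.2) Pick $V_k\in\partial H(x^k)$ and solve $V_kd^k=-H(x^k)$. If this is impossible, or if $\nabla\Psi(x^k)^Td^k>-\rho\|d^k\|^\theta$, use $d^k:=-\nabla\Psi(x^k)$ instead.

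(S.3) Put $x^{k+1}:=x^k+\alpha d^k$, with the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ such that
$$\Psi(x^k+\alpha d^k)\le\Psi(x^k)+\sigma\alpha\nabla\Psi(x^k)^Td^k.$$

Each $d^k$ is a descent direction, so (S.3) is well defined. The next result is quoted without proof in [1]. For completeness we include the usual argument, which is due to [4, 13].

**Theorem 5.3** *Let $\bar x$ be an accumulation point of an infinite sequence generated by Algorithm 5.2.*

(a) *We have $\nabla\Psi(\bar x)=0$.*

(b) *If $H(\bar x)=0$ and all elements of $\partial H(\bar x)$ are nonsingular, then the whole sequence converges to $\bar x$ quadratically.*

**Proof.** (a) Suppose that $\nabla\Psi(\bar x)\neq0$, so that also $H(\bar x)\ne0$. Along a subsequence converging to $\bar x$, the directions are bounded by the test in (S.2). By (8), the slope $\nabla\Psi(x^k)^Td^k$ equals $-\|H(x^k)\|^2$ or $-\|\nabla\Psi(x^k)\|^2$, so it stays below a negative constant. Since $\nabla\Psi$ is uniformly continuous on bounded sets, the stepsizes along the subsequence stay away from zero. Thus the decreasing sequence $\Psi(x^k)\ge0$ drops by a fixed amount infinitely often, which is impossible.

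(b) Let $\delta:=\|x-\bar x\|$ be small and $V\in\partial H(x)$. By upper semicontinuity, $V^{-1}$ exists and is uniformly bounded. Moreover,

$$H(x)=V(x-\bar x)+O(\delta^2).$$

For components that are smooth near $\bar x$, this is Taylor's formula. For the others, $(\bar\lambda_i,\bar w_i)=0$, and it holds without remainder by Lemma 5.1(a).

It follows that $\|H(x)\|\ge\gamma\delta$ for some constant $\gamma>0$, and that $d:=-V^{-1}H(x)$ satisfies $\|x+d-\bar x\|=O(\delta^2)$. Hence $\|d\|=O(\delta)$ and $\Psi(x+d)=O(\delta^4)$, while $\nabla\Psi(x)^Td=-2\Psi(x)\le-\gamma^2\delta^2$. As $\theta>2$ and $\sigma<1/2$, the full Newton step is accepted for small $\delta$. Once the iterates enter a sufficiently small ball around $\bar x$, they therefore remain there and converge quadratically. $\square$

It remains to show that stationary points are zeros of $H$ and that the generalized Jacobians at a zero are nonsingular. These are the two theorems of [1] whose proofs we mainly wish to replace.

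## 6 Stationary Points of the Merit Function

Both theorems come from the following proposition, in which $\circ$ is the componentwise product.

**Proposition 6.1** *Let $x$ be arbitrary and $V\in\partial H(x)$. Suppose that $V^Tq=0$ for a nonzero vector $q=(v,\eta,\pi_1,\pi_2,s,t)$, partitioned like the rows of (7). Then $t\ne0$ and*

$$a\circ b\circ t=0,\qquad Tv=0,\qquad a\circ t=Gv,\qquad G^T(b\circ t)=0.$$

**Proof.** The columns of $V$ belonging to $p_j$, $y$, $\lambda$ and $w$ give, in this order,

$$A\pi_j=B_jv_j,\qquad A\eta=-\pi_1-\pi_2,\qquad Gv=a\circ t,\qquad s=-b\circ t.$$

Since $G$ and $A$ are injective, $t=0$ would force $q=0$. The columns belonging to $u$ give

$$\big(\nu_jB_j^TB_jv_j-B_j^T\eta\big)_{j=1,2}-G^Ts=0.$$

Because $\eta=-A^{-2}(B_1v_1+B_2v_2)$, this is the equation

$$T^TTv+G^T(b\circ t)=0. \tag{9}$$

Multiplying by $v^T$ and using $Gv=a\circ t$, we obtain

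$$\|Tv\|^2+\sum_{i=1}^{2m}a_ib_it_i^2=0. \tag{10}$$

All terms are nonnegative by Lemma 5.1(a), so all vanish. Then (9) gives $G^T(b\circ t)=0$. $\square$

**Theorem 6.2** *For arbitrary $B_1,B_2$ and $\nu_1,\nu_2\ge0$, every stationary point of $\Psi$ is a zero of $H$, and hence yields a Nash equilibrium of the discrete game.*

**Proof.** Suppose that $\nabla\Psi(x)=0$ but $H(x)\ne0$. By (8), Proposition 6.1 applies to $q=H(x)$, for which $t_i=\varphi(\lambda_i,w_i)$. It gives an index $i$ with $\varphi(\lambda_i,w_i)\ne0$ and $a_ib_i=0$. This contradicts Lemma 5.1(c). $\square$

## 7 Nonsingularity of the Generalized Jacobians

We now add one hypothesis.

**Assumption 7.1** *The matrix $T$ is injective.*

By (2), this holds if $\nu_1,\nu_2>0$ and each $B_j$ has full column rank. In particular, it holds in the setting of [1, Theorem 7.4], where $\nu_j>0$ and $B_j^TB_j=I$.

**Theorem 7.2** *Let Assumption 7.1 hold.*

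(a) *At any point $x$, a matrix $V\in\partial H(x)$ is singular if and only if $a_i=a_{i'}=0$ for some $i$.*

(b) *If $l<r$ componentwise and $H(x)=0$, then every $V\in\partial H(x)$ is nonsingular.*

**Proof.** (a) Let $V$ be singular and take $q$ as in Proposition 6.1. From $Tv=0$ we get $v=0$, and hence

$$a_it_i=0,\qquad b_it_i=b_{i'}t_{i'}\qquad\text{for all }i.$$

Choose $i$ with $t_i\ne0$. Then $a_i=0$, so $b_i=-1$ by Lemma 5.1(b). Therefore $t_{i'}\ne0$, and so $a_{i'}=0$. Conversely, if $a_i=a_{i'}=0$, the columns of $V$ belonging to $\lambda_i$ and $\lambda_{i'}$ add up to zero.

(b) If $V$ were singular, (a) and Lemma 5.1(b) would give $w_i=w_{i'}=0$ for some $i\le m$. But $H(x)=0$ implies $w_i+w_{i'}=r_i-l_i>0$. $\square$

Theorems 5.3, 6.2 and 7.2 together give the convergence result.

**Theorem 7.3** *For every starting point, Algorithm 5.2 either stops at a zero of $H$ or generates a sequence whose accumulation points are all zeros of $H$. If Assumption 7.1 holds, $l<r$, and the sequence has an accumulation point, then the whole sequence converges to that point quadratically.*

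**Remark 7.4** The inequality $l<r$ is used in [1] when one slack is inferred to be positive because the opposite slack vanishes. It cannot be dropped from Theorem 7.2(b). If $l_i=r_i$, then $w_i=w_{i'}=0$ at every zero of $H$. Adding $1$ to both $\lambda_i$ and $\lambda_{i'}$ gives another zero, at which $a_i=a_{i'}=0$.

**Remark 7.5** Assumption 7.1 also holds for $\nu_1=\nu_2=0$ if the block matrix $(B_1\ B_2)$ has full column rank, as it does for extension by zero from disjoint sets of grid points. For such controls, Theorem 7.3 covers the unregularized discrete game, which was tested numerically in [1, Section 8] but lay outside the theory there.

## 8 Conclusion

The operator $T$ governs both the continuous and the discrete game. When it is bounded below, the equilibrium comes from a projection onto $T(U)$. After discretization it enters the identity (10), which gives the stationary point theorem and, for injective $T$ and strictly ordered bounds, the nonsingularity theorem. Both arguments depend on the players measuring their tracking errors in the same norm. Games with different observation regions, such as those in [10], are not covered.
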